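# On uniqueness in law for correlated Volterra square-root processes with jumps and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Brownian motions driving the variances of a multivariate rough Heston model are correlated, the model is no longer affine, and pathwise uniqueness fails already for one asset. We prove that the model is nevertheless weakly well posed for every constant positive definite correlation matrix. The kernels are completely monotone and square integrable. The components may interact through a Lipschitz, inward-pointing drift and through common nonnegative, square-integrable jumps with finite affine intensity. The result is a case of a general theorem that transfers uniqueness in law from scalar Volterra equations to systems. It yields martingale representation and the convergence of Markovian approximations. Positive definiteness cannot be dropped.

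As an application, we solve the Markowitz problem with correlated stocks and correlated variances in terms of a Riccati BSDE with jumps. If the largest canonical correlation between return noise and variance noise is at most $1/\sqrt2$, this holds for all horizons and risk premium parameters. Otherwise it holds under one exponential moment condition. Finally, on any horizon where pathwise uniqueness fails, the correlation between the integrated variances of two identical rough Heston assets stays bounded away from one as the correlation of their drivers tends to one.

## 1 Introduction

The rough Heston model [ER19] and its Volterra extension [ALP19] describe the variance of one asset by a convolution equation with a singular kernel and a square-root diffusion coefficient. A portfolio problem needs several such variances, and they should move together. The most direct model is

$$
V^i_t=V^i_0+\int_0^tK_i(t-s)\Big(b_i(s,V_s)\,ds+\varsigma_i(s)\sqrt{V^i_s}\,dW^i_s+\int_Ee_i\,N(ds,de)\Big),\qquad d\langle W^i,W^j\rangle_t=R_{ij}\,dt, \tag{1.1}
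$$

where $N$ describes common jumps. This paper asks whether (1.1) determines a probability law.

The classical route is pathwise uniqueness. It works for $K_i\equiv1$ by Yamada and Watanabe [YW71], and for regular kernels; see Alfonsi and Szulda [AS24]. For fractional kernels it is closed, since Huber [Hub26] and Neuman [Neu26] have shown that the scalar rough Heston equation is not pathwise unique.

The other route is the affine transform formula of Abi Jaber, Larsson and Pulido [ALP19], extended to jumps by Bondi, Livieri and Pulido [BLP24]. It requires $R=I$, because the covariation of two drivers in (1.1) contains the non-affine term $R_{ij}\sqrt{V^iV^j}$. Hamaguchi [Ham23] proves weak uniqueness without affine structure, but for non-degenerate diffusion coefficients, whereas the rough Heston variance has an atom at zero [BJ26]. El Karmi [EK26] treats a particular bivariate system whose first component is autonomous.

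This restriction has shaped the portfolio literature. Han and Wong [HW20] solve the Markowitz problem for one asset. Abi Jaber, Miller and Pham [AMP21] solve it in the multivariate affine model, where the stocks are instantaneously uncorrelated, and turn to Gaussian volatility factors for correlated stocks. Dro and Gnabeyeu [DG26], our starting point, add jumps and time-dependent coefficients and reduce the relevant quadratic BSDE with jumps (BSDEJ) to a Riccati–Volterra system. They mention correlation across assets as a possible feature of the model and take uniqueness in law as an assumption, but their formulas concern independent drivers. To our knowledge, uniqueness in law for (1.1) with rough kernels and $R\ne I$ was open even for two components without jumps or drift interaction.

Our main contribution, Theorem 3.4, is weak existence and uniqueness for (1.1) for **every positive definite $R$**. We assume completely monotone $L^2$ kernels, bounded $\varsigma_i$, a Lipschitz inward-pointing drift, and nonnegative square-integrable jumps with finite affine intensity. The square root enters only through uniqueness in law for scalar equations with deterministic input. The theorem therefore plays the role of the multidimensional Yamada–Watanabe theorem in a setting without pathwise uniqueness.

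The proof has two parts.

1. For components that interact only through $R$, scalar uniqueness gives martingale representation. This forces a suitable distance $c$ between two solutions to satisfy $c\le qc$, where $q<1$ is a canonical correlation.
2. An arbitrary solution is then coupled with a system whose interaction is delayed, to which the first part applies. We replace the square root by a random Lipschitz function that agrees with it along the given solution, and use an $L^1$ estimate that does not depend on the Lipschitz constant.

The idea that correlation strictly below one decouples the randomness not contained in the driving noise comes from the theory of noise stability; see Tsirelson [Tsi04], Warren [War99] and Le Jan and Raimond [LR04]. The positivity property of completely monotone kernels behind the $L^1$ estimate is that of [ALP19, Alf23].

As an application, Theorem 4.1 solves the Markowitz problem with correlated stocks and variances. No exponential moment is needed when the largest canonical correlation between the two noises is at most $1/\sqrt2$, and one is assumed otherwise. The proof combines Theorem 3.4 with the general theory of Černý and Kallsen [ČK07] and with distortion bounds of the type used by Zariphopoulou [Zar01] and by Frei and Schweizer [FS08].

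**Organization of the Work.** Section 2 gives the notation, the assumptions and the basic tools. Section 3 proves well-posedness, first without interaction, then with delayed interaction, and finally in general. Section 4 treats the Markowitz problem. Section 5 studies a two-dimensional rough Heston model near perfect correlation. Section 6 and Appendix A contain the remaining proofs.

## 2 Notations and correlated Volterra processes with jumps

### 2.1 Notations

Fix $T>0$ and $d\ge1$.

- Filtrations satisfy the usual conditions. The letter $C$ denotes constants that may change from line to line.
- $\|\cdot\|_p$ is the norm of $L^p(0,T)$. The space $\mathbb H^2$ consists of the predictable processes with $\mathbb E\|Y\|_2^2<\infty$, identified $dt\otimes\mathbb P$-a.e. The filtration generated by a process $Y$ with paths in $L^2$ is that of $\int_0^\cdot Y_s\,ds$.
- $|I|_t$ is the total variation of $I$ on $[0,t]$, and $\mathcal E$ is the stochastic exponential.
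- For a correlation matrix $R$, an $R$-Brownian motion is a continuous martingale starting at zero with $\langle W^i,W^j\rangle_t=R_{ij}t$.
- $(K*dZ)_t=\int_0^tK(t-s)\,dZ_s$, for a.e. $t$. By the stochastic Fubini theorem [ACLP21, Lemma 3.2], the equation $Y=h+K*dZ$ with $Z_0=0$ is equivalent to
$$
\int_0^tY_s\,ds=\int_0^th(s)\,ds+\int_0^tK(t-s)Z_s\,ds,\qquad t\le T. \tag{2.1}
$$
- For $\delta\in\{T/m:m\ge1\}$ and $t_k=k\delta$, the *delay operator* is given by $\Pi_\delta y=0$ on $[0,t_1]$ and
$$
(\Pi_\delta y)_t=\frac1\delta\int_{t_{k-1}}^{t_k}y_s\,ds,\qquad t\in(t_k,t_{k+1}],\ k\ge1 .
$$
We set $\Pi_0y=y$. Jensen's inequality gives
$$
\int_0^t|\Pi_\delta y|^p\,ds\le\int_0^t|y|^p\,ds,\qquad t\le T,\ p\ge1, \tag{2.2}
$$
and hence the same inequality with any nonincreasing weight. As $\delta\to0$, $\Pi_\delta y\to y$ in $L^2$, uniformly on compact subsets of $L^2$.

### 2.2 Preliminaries

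Let $E=\mathbb R^d_+\setminus\{0\}$, $x\in\mathbb R^d_+$ and $\pi(y,de)=\nu_0(de)+\sum_{k=1}^dy_k\nu_k(de)$. We study the system

$$
X^i_t=x^i+\int_0^tK_i(t-s)\Big(b_i(s,X_s)\,ds+\sigma_i(s,X^i_s)\,dW^i_s+\int_Ee_i\,N(ds,de)\Big),\qquad i=1,\dots,d. \tag{2.3}
$$

**Assumption 2.1.**

(i) Each $K_i$ is completely monotone on $(0,\infty)$, not identically zero, and in $L^2(0,T)$.

(ii) The map $b:[0,T]\times\mathbb R^d_+\to\mathbb R^d$ is Borel, $b(\cdot,0)$ is bounded, each $b_i(t,\cdot)$ is $L$-Lipschitz, and $b_i(t,y)\ge0$ whenever $y_i=0$.

(iii) Each $\sigma_i:[0,T]\times\mathbb R_+\to\mathbb R$ is Borel, with $\sigma_i(t,0)=0$, and is uniformly continuous in the second variable, uniformly in $t$. We set $\sigma_i(t,y)=0$ for $y<0$.

(iv) $\int_E(1+|e|^2)\,\nu_k(de)<\infty$ for $k=0,\dots,d$.

**Definition 2.2.** A *solution* of (2.3) with correlation $R$ is a triple $(X,W,N)$ on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ such that:

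- $X$ is predictable and $\mathbb R^d_+$-valued, with paths in $L^2$;
- $W$ is an $R$-Brownian motion;
- $N$ is a marked point process with compensator $\pi(X_t,de)\,dt$;
- (2.3) holds $dt\otimes\mathbb P$-a.e.

We use $L^2$ paths because a singular kernel makes $X$ unbounded after a jump.

**Assumption 2.3 (scalar uniqueness).** For each $i$, each $[a,a']\subset[0,T]$ and each deterministic $h\in L^2(a,a')$, all nonnegative weak solutions with $L^2$ paths of

$$
Y_t=h(t)+\int_a^tK_i(t-s)\big(-LY_s\,ds+\sigma_i(s,Y_s)\,dW_s\big),\qquad t\in[a,a'], \tag{2.4}
$$

have the same joint law of $(Y,W)$. Here $W$ is a scalar Brownian motion with $W_a=0$.

Existence is not part of this assumption. The next result, proved in Section 6.2, shows that it is automatic in the case of interest.

**Proposition 2.4.** *If $K_i\in L^2(0,T)$ and $\sigma_i(t,y)=\varsigma_i(t)\sqrt y$ with $\varsigma_i$ bounded and Borel, then Assumption 2.3 holds.*

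**Remark.** The variance equation of [DG26] with a constant initial curve is obtained by taking jump sizes as marks and $b(t,y)=\mu(t)+Dy-\int_Ee\,\pi(y,de)$. The inward condition in (ii) then reads $\mu_i\ge\int e_i\,\nu_0(de)$ and $D_{ij}\ge\int e_i\,\nu_j(de)$ for $j\ne i$.

We now collect four tools. First, if $dZ=\beta\,dt+dM$ with $M$ a square-integrable martingale, Young's inequality and Itô's isometry give, for $p\ge0$,

$$
\mathbb E\|e^{-p\,\cdot}(K*dZ)\|_2^2\le2(1+T)\,\|e^{-p\,\cdot}K\|_2^2\;\mathbb E\int_0^Te^{-2pt}\big(\beta_t^2\,dt+d\langle M\rangle_t\big). \tag{2.5}
$$

Also $\|K*dI\|_2\le\|K\|_2|I|_T$. The factor $\|e^{-p\,\cdot}K\|_2$ tends to zero as $p\to\infty$, uniformly on compact sets of kernels in $L^2$.

Let $I$ be adapted and càdlàg with $I_0=0$ and $\mathbb E|I|_T^2<\infty$. Let $s(t,y)$ be predictable and uniformly Lipschitz in $y$, with $s(\cdot,0)$ bounded. By (2.5) and the contraction principle,

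$$
Y=y_0+K*\big(dI-LY\,dt+s(t,Y_t)\,dW\big) \tag{2.6}
$$

has a unique solution in $\mathbb H^2$, and this solution depends continuously on $K\in L^2$.

The next two lemmas are proved in Appendix A.

**Lemma 2.5.** *Let $K$ satisfy Assumption 2.1(i), and let $Y$ solve (2.6) with $s(t,y)=\zeta_ty$, where $\zeta$ is bounded and predictable.*

*(a) If $y_0\ge0$ and $I$ is nondecreasing, then $Y\ge0$.*

*(b) If $y_0=0$, then for all $t\le T$,*
$$
\mathbb E\int_0^t|Y_s|\,ds\le\int_0^tK(t-s)\,\mathbb E|I|_s\,ds .
$$

The bound in (b) does not involve $\zeta$. This is what allows us to reach non-Lipschitz coefficients.

**Lemma 2.6.** *Let $Y=h+K*dZ$ be $\mathbb R^m_+$-valued, with deterministic $h,K\in L^2$ and $dZ=\beta\,dt+dM$, where $M$ is a locally square-integrable martingale. Let $\Theta$ be a continuous local martingale. Suppose that $|\beta|$, $d\langle M^i\rangle/dt$ and $d\langle\Theta\rangle/dt$ are at most $C(1+|Y|)$. Then $\mathcal E(\Theta)$ is a martingale and $\mathbb E[\mathcal E(\Theta)_T\|Y\|_1]<\infty$.*

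The last tool is the Jacod–Yor theorem, in the following form.

**Theorem 2.7** ([JS03, Theorem III.4.29]). *In a filtration $\mathbb G$, let $W$ be an $R$-Brownian motion and $N$ a marked point process on $E$ with a given compensator. Suppose that $\mathbb P$ is the only probability $\mathbb P'\ll\mathbb P$ on $\mathcal G_T$ under which both properties hold. Then $\mathcal G_0$ is trivial and every $\mathbb G$-local martingale has the form*
$$
M_0+\int_0^\cdot H_s^\top dW_s+\int_0^\cdot\!\!\int_EU_s(e)\,\tilde N(ds,de), \tag{2.7}
$$
*with $H,U$ predictable and $\tilde N$ the compensated measure.*

## 3 Weak well-posedness of correlated Volterra systems with jumps

We begin with two special cases, both of which are used in the general proof.

### 3.1 The case without interaction and without jumps

**Proposition 3.1.** *Let Assumptions 2.1 and 2.3 hold and let $R$ be positive definite. Fix $[a,a']\subset[0,T]$ and $h\in L^2(a,a';\mathbb R^d)$. All nonnegative weak solutions of*
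$$
Y^i_t=h^i(t)+\int_a^tK_i(t-s)\big(-LY^i_s\,ds+\sigma_i(s,Y^i_s)\,dW^i_s\big),\qquad i=1,\dots,d, \tag{3.1}
$$
*with $W$ an $R$-Brownian motion started at time $a$, have the same law of $(Y,W)$.*

**Proof.** We use induction on $d$. The case $d=1$ is Assumption 2.3. Let $d\ge2$ and take two solutions, with expectations $\mathbb E^1$ and $\mathbb E^2$. Put
$$
\Xi=(Y^i,W^i)_{i<d},\qquad \Xi'=(Y^d,W^d).
$$
By induction, $\Xi$ has the same law $\mathbf m$ for both solutions. Likewise $\Xi'$ has the same law $\mathbf m'$ for both.

*Step 1 (Representation of each block).* Work on the canonical space of $\Xi$ with its natural filtration. Suppose that $(W^i)_{i<d}$ is still a Brownian motion under a probability absolutely continuous with respect to $\mathbf m$. The first $d-1$ equations then still hold, so this probability equals $\mathbf m$. Thus Theorem 2.7 applies with $N=0$. The same is true for $\mathbf m'$.

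Let $R_0=(R_{ij})_{i,j<d}$, $r=(R_{id})_{i<d}$ and $\beta=R_0^{-1/2}(W^i)_{i<d}$. All $F\in L^2(\mathbf m)$ and $G\in L^2(\mathbf m')$ can be written as
$$
F(\Xi)=\mathbf m(F)+\int_a^{a'}H_t(\Xi)^\top d\beta_t,\qquad G(\Xi')=\mathbf m'(G)+\int_a^{a'}H'_t(\Xi')\,dW^d_t. \tag{3.2}
$$
Here $H,H'$ are predictable functionals on the canonical spaces, and
$$
\int_a^{a'}\|H_t\|^2_{L^2(\mathbf m)}dt\le\|F\|^2_{L^2(\mathbf m)},\qquad\int_a^{a'}\|H'_t\|^2_{L^2(\mathbf m')}dt\le\|G\|^2_{L^2(\mathbf m')}.
$$
Approximation by simple integrands shows that (3.2) holds on the space of either solution, with the same $H,H'$ and with the integrals taken in the filtration of that solution.

*Step 2 (Contraction).* We have $d\langle\beta,W^d\rangle=w\,dt$ with $w=R_0^{-1/2}r$, and
$$
|w|^2=r^\top R_0^{-1}r=1-\frac{\det R}{\det R_0}<1 .
$$
Define
$$
\mathcal B(F,G)=\mathbb E^1[F(\Xi)G(\Xi')]-\mathbb E^2[F(\Xi)G(\Xi')].
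$$
This bilinear form on $L^2(\mathbf m)\times L^2(\mathbf m')$ has norm $c\le2$. By (3.2) and Itô's isometry,
$$
\mathcal B(F,G)=\int_a^{a'}\mathcal B(w^\top H_t,H'_t)\,dt .
$$
The Cauchy–Schwarz inequality gives $|\mathcal B(F,G)|\le c\,|w|\,\|F\|_{L^2(\mathbf m)}\|G\|_{L^2(\mathbf m')}$. Hence $c\le|w|c$, so $c=0$ and the two laws of $(\Xi,\Xi')$ agree. $\square$

### 3.2 The case of delayed interaction

We first write the jumps by thinning. Let $\mathcal N=(\mathcal N_0,\dots,\mathcal N_d)$ be independent $\mathbb F$-Poisson measures on $[0,T]\times E\times\mathbb R_+$ with intensities $dt\,\nu_k(de)\,du$. For a predictable $\mathbb R^d$-valued process $y$, with $y^0\equiv1$, put
$$
N[y](dt,de)=\sum_{k=0}^d\int_{\mathbb R_+}\mathbf 1_{\{u<y^k_t\}}\,\mathcal N_k(dt,de,du).
$$

Every solution of (2.3) can be realized, on an extension of its space, with $N=N[X]$; see [IW89, Theorem II.7.4]. One assigns each atom of $N$ to an index $k$ in proportion to its intensity, gives it a uniform height below $X^k_t$, and adds independent Poisson points above $X^k$. The process $W$ remains an $R$-Brownian motion. By [IW89, Theorem II.6.3], the increments of $W$ after $t$, the restriction of $\mathcal N$ to times after $t$, and $\mathcal F_t$ are mutually independent.

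For $y\in\mathbb R^d$ let $f(t,y)=b(t,y^+)+Ly^+$. By Assumption 2.1(ii), $f$ is Lipschitz in $y$ and has nonnegative components. Therefore
$$
J[y]_t=\int_0^tf(s,y_s)\,ds+\int_0^t\!\!\int_Ee\,N[y](ds,de)
$$
has nondecreasing components. The compensation formula gives
$$
\mathbb E\big|J[y]-J[y']\big|_t\le C\,\mathbb E\int_0^t|y_s-y'_s|\,ds,\qquad\mathbb E\big[|J[y]_T|^2\big]\le C\big(1+\mathbb E\|y\|_2^2\big). \tag{3.3}
$$

Consider, for nonnegative $X$ with $L^2$ paths, the system
$$
X^i=x^i+K_i*\big(dJ^i[\Pi_\delta X]-LX^i\,dt+\sigma_i(t,X^i_t)\,dW^i\big),\qquad i=1,\dots,d. \tag{$E_\delta$}
$$
The system $(E_0)$ is (2.3).

We view $(X,W,\mathcal N)$ as an element of the Polish space $\mathbb X=L^2\times C([0,T];\mathbb R^d)\times\mathbb M$. Here $\mathbb M$ consists of the $(d+1)$-tuples of point measures with finitely many atoms below each height $u$. Convergence in $\mathbb M$ is tested against bounded continuous functions that vanish for large $u$.

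**Proposition 3.2.** *Let Assumptions 2.1 and 2.3 hold, let $R$ be positive definite and let $\delta>0$. All solutions of $(E_\delta)$ have the same law on $\mathbb X$.*

**Proof.** Let $\Xi_k$ consist of the whole of $\mathcal N$ and the restriction of $(X,W)$ to $[0,t_k]$. The law of $\Xi_0$ is prescribed. Suppose that the law of $\Xi_k$ is determined.

On $[t_k,t_{k+1}]$, the pair $(X,W-W_{t_k})$ satisfies (3.1) with the input
$$
h^i(t)=x^i+\int_0^tK_i(t-s)\,dJ^i[\Pi_\delta X]_s+\int_0^{t_k}K_i(t-s)\big(-LX^i_s\,ds+\sigma_i(s,X^i_s)\,dW^i_s\big).
$$
Because of the delay, $h$ is a Borel function of $\Xi_k$ with values in $L^2$. This function can be chosen to depend only on the law of $\Xi_k$.

By the independence recalled above, $W$ is a Brownian motion in the filtration $\mathcal F_t\vee\sigma(\mathcal N)$. Hence, under almost every conditional law given $\Xi_k$, the process $W-W_{t_k}$ is an $R$-Brownian motion in the natural filtration of $(X,W)$. The integrals $\int_{t_k}^\cdot\sigma_i(s,X^i_s)\,dW^i_s$ keep their meaning under these conditional laws. Indeed, they are almost sure limits, along a subsequence, of the finite sums obtained by applying $\Pi_{\delta'}$ to the integrands and letting $\delta'\to0$.

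Conditionally on $\Xi_k$ we therefore have a solution of (3.1) with deterministic input. Proposition 3.1 determines its law, and so the law of $\Xi_{k+1}$. $\square$

The following compactness lemma is proved in Section 6.1.

**Lemma 3.3.** *Let Assumption 2.1 hold. Let $K^n\to K$ in $L^2$, $R^n\to R$ and $c_n\to0$. Let either $\delta_n\equiv\delta$ or $\delta_n\to\delta=0$. Suppose that $X^n$ is predictable with $L^2$ paths, that $X^{n,i}\ge-c_n$, and that*
$$
X^{n,i}=x^i+K^n_i*\Big(dJ^i[\Pi_{\delta_n}X^n]-LX^{n,i}\,dt+\big(\sigma_i(t,X^{n,i}_t)+\varepsilon^{n,i}_t\big)\,dW^{n,i}\Big).
$$
*Here $W^n$ is an $R^n$-Brownian motion, $J$ is built from Poisson measures $\mathcal N^n$, and $\varepsilon^{n,i}$ is predictable with $|\varepsilon^{n,i}|\le c_n$.*

*Then $\sup_n\mathbb E\|X^n\|_2^2<\infty$ and the laws of $(X^n,W^n,\mathcal N^n)$ are tight on $\mathbb X$. Every limit point is the law of a solution of $(E_\delta)$ with kernel $K$ and correlation $R$.*

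In particular, every solution of (2.3) belongs to $\mathbb H^2$.

### 3.3 General case and main result: A coupling argument

**Theorem 3.4 (Weak well-posedness).** *Let Assumption 2.1 hold.*

*(a) Equation (2.3) has a solution for every correlation matrix $R$.*

*Suppose in addition that $R$ is positive definite and that Assumption 2.3 holds, as it does for $\sigma_i(t,y)=\varsigma_i(t)\sqrt y$ with bounded Borel $\varsigma_i$. Then:*

*(b) All solutions have the same law of $(X,W,N)$.*

*(c) For any solution, the natural filtration $\mathbb G$ of $(X,W,N)$ has trivial $\mathcal G_0$, and every $\mathbb G$-local martingale has the form (2.7).*

*(d) If $K^n\to K$ in $L^2$, $R^n\to R$, and $(X^n,W^n,N^n)$ solves (2.3) with $(K^n,R^n)$, then $(X^n,W^n)$ converges in law to $(X,W)$ in $L^2\times C([0,T];\mathbb R^d)$.*

**Remark.**

1. No smallness is required of the off-diagonal entries of $R$ or of the interaction. The components may have different Hurst indices.
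2. With sums of exponentials for $K^n$, part (d) shows that the multifactor approximations of [AE19] converge in the correlated model.
3. Part (b) can fail for singular $R$; see Corollary 5.2.

**Proof of Theorem 3.4.** Let $\sigma_{i,n}(t,\cdot)$ be the piecewise linear interpolation of $\sigma_i(t,\cdot)$ on the grid $\mathbb Z/n$. It is Lipschitz uniformly in $t$, it vanishes on $\mathbb R_-$, and
$$
\epsilon_n:=\max_i\sup|\sigma_{i,n}-\sigma_i|\longrightarrow0 .
$$

*Step 1 (Existence).* Replace $\sigma_i$ by $\sigma_{i,n}$ in $(E_{T/n})$. Once the solution is known on $[0,t_k]$, the process $J[\Pi_{T/n}X]$ is known on $[0,t_{k+1}]$. Each component then solves an equation of the form (2.6) on that interval. By induction and (3.3), we obtain a solution in $\mathbb H^2$. It is nonnegative by Lemma 2.5(a). Lemma 3.3 now gives (a).

*Step 2 (A Lipschitz coefficient fitted to a given solution).* Let $(X,W,\mathcal N)$ be any solution of $(E_0)$, and fix $\delta>0$. With $\chi_n(y)=\min\{1,(1+ny)^+\}$, define the random coefficient
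$$
s_{i,n}(t,y)=\sigma_{i,n}(t,y)+\chi_n(y)\,\big(\sigma_i-\sigma_{i,n}\big)(t,X^i_t).
$$
It is Lipschitz in $y$ with a deterministic constant depending on $n$. Since $X^i\ge0$,
$$
s_{i,n}(t,X^i_t)=\sigma_i(t,X^i_t),\qquad s_{i,n}(t,-1/n)=0,\qquad|s_{i,n}-\sigma_i|\le2\epsilon_n . \tag{3.4}
$$
As in Step 1, on the same space and with the same noises, we can solve
$$
\bar X^{n,i}=x^i+K_i*\big(dJ^i[\Pi_\delta\bar X^n]-L\bar X^{n,i}\,dt+s_{i,n}(t,\bar X^{n,i}_t)\,dW^i\big).
$$

By the second identity in (3.4), $\bar X^{n,i}+1/n$ solves the linear equation of Lemma 2.5, with $y_0=x^i+1/n$ and $I_t=J^i[\Pi_\delta\bar X^n]_t+Lt/n$. Hence $\bar X^{n,i}\ge-1/n$. Lemma 3.3 and Proposition 3.2 then give
$$
\operatorname{Law}(\bar X^n,W,\mathcal N)\longrightarrow\mathbf Q_\delta\qquad(n\to\infty), \tag{3.5}
$$
where $\mathbf Q_\delta$ is the unique law solving $(E_\delta)$. In particular, the limit does not depend on the solution $X$ that we started from.

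*Step 3 (An estimate uniform in $n$).* Let $\Delta^i=\bar X^{n,i}-X^i$. By the first identity in (3.4),
$$
\Delta^i=K_i*\big(dI^i-L\Delta^i\,dt+\zeta^i\Delta^i\,dW^i\big),\qquad I=J[\Pi_\delta\bar X^n]-J[X],
$$
where $\zeta^i$ is a difference quotient of $s_{i,n}$ and is therefore bounded. Put
$$
u(t)=\mathbb E\int_0^t|\Delta_s|\,ds,\qquad\omega_\delta=\mathbb E\|\Pi_\delta X-X\|_1 .
$$
By (3.3) and (2.2), $\mathbb E|I|_t\le C(u(t)+\omega_\delta)$. Lemma 2.5(b) yields
$$
u(t)\le C\sum_i\int_0^tK_i(t-s)\big(u(s)+\omega_\delta\big)\,ds .
$$
We square, apply the Cauchy–Schwarz inequality and use Gronwall's lemma. This gives
$$
\mathbb E\|\bar X^n-X\|_1\le C\omega_\delta, \tag{3.6}
$$
with $C$ independent of $n$ and $\delta$.

*Step 4 (Uniqueness).* Let $F$ be bounded and continuous on $\mathbb X$, and $1$-Lipschitz in its first argument for $\|\cdot\|_1$. Such functions determine probability laws on $\mathbb X$. By (3.5) and (3.6),
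$$
\big|\mathbb E F(X,W,\mathcal N)-\mathbf Q_\delta(F)\big|\le C\omega_\delta .
$$
Dominated convergence gives $\omega_\delta\to0$. Thus $\mathbb EF(X,W,\mathcal N)=\lim_{\delta\to0}\mathbf Q_\delta(F)$ for every solution. Finally, $N=N[X]$ is the limit in probability of $N[\Pi_\delta X]$, which is a Borel function of $(X,\mathcal N)$. This proves (b).

*Step 5 (Representation and stability).* The triple $(X,W,N)$ is a solution in $\mathbb G$. It remains one under any $\mathbb P'\ll\mathbb P$ that preserves the Brownian property of $W$ and the compensator of $N$. By (b), $\mathbb P'=\mathbb P$ on $\mathcal G_T$, and Theorem 2.7 gives (c). Part (d) follows from (b) and Lemma 3.3 with $\delta_n=0$. $\square$

## 4 Application to mean-variance optimization with correlated assets

### 4.1 Formulation of the market model

Let $(V,W,N)$ solve (2.3) under Assumption 2.1, with $\sigma_i(t,y)=\varsigma_i(t)\sqrt y$ and bounded Borel $\varsigma_i$. The filtration $\mathbb F$ may be larger than the natural filtration $\mathbb G$ of $(V,W,N)$. We take $\mathcal F_0$ trivial.

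The interest rate is deterministic and we work in discounted units. For $\theta\in\mathbb R^d$, the stock returns are
$$
\frac{dS^i_t}{S^i_t}=d\mathcal R^i_t=\theta_iV^i_t\,dt+\sqrt{V^i_t}\,dB^i_t .
$$
Here $(B,W)$ is an $\mathbb F$-Brownian motion with correlation matrix
$$
\begin{pmatrix}R^B&\Sigma\\ \Sigma^\top&R\end{pmatrix},\qquad R^B\text{ and }R\text{ positive definite}.
$$
The largest canonical correlation between $B$ and $W$ is
$$
\varrho=\big\|(R^B)^{-1/2}\,\Sigma\,R^{-1/2}\big\|_{\mathrm{op}}\in[0,1].
$$
The affine case is $R^B=R=I$ with $\Sigma=\operatorname{diag}(\rho_i)$, and then $\varrho=\max_i|\rho_i|$.

Set
$$
v_t=\operatorname{diag}\big(\sqrt{V_t}\big),\qquad\mu_t=v_t^2\theta,\qquad c_t=v_tR^Bv_t,\qquad\kappa_t=\mu_t^\top c_t^+\mu_t,
$$
where $c^+$ is the Moore–Penrose inverse. It is needed because a variance can vanish, and the corresponding stock then offers no exposure to its Brownian motion. For $z\in\mathbb R^d$, the vector $v_tz$ lies in the range of $c_t$, and
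$$
(v_tz)^\top c_t^+(v_tz)=\sup_{p\in\mathbb R^d}\big(2p^\top v_tz-p^\top c_tp\big)\le z^\top(R^B)^{-1}z . \tag{4.1}
$$
In particular, the squared instantaneous Sharpe ratio satisfies $\kappa\le C|V|$. We exclude the trivial case where $\kappa=0$ $dt\otimes\mathbb P$-a.e.

### 4.2 The Markowitz problem

A strategy is a predictable vector $p$ of amounts invested. Its wealth is $X^p=x_0+\int_0^\cdot p^\top d\mathcal R$. Call $p$ *elementary* if both $p$ and $X^p$ are bounded.

We use the admissible class of [ČK07]. A strategy is *admissible* if its wealth is a limit of elementary wealths, in probability at each time and in $L^2$ at time $T$. Unlike in [DG26], the running maximum of the wealth is not required to be in $L^2$. The Markowitz problem is
$$
\mathcal V(m)=\inf\big\{\operatorname{Var}(X^p_T):\ p\text{ admissible},\ \mathbb EX^p_T=m\big\}. \tag{4.2}
$$

Let $\mathcal S_t$ be the $L^2$-closure of the gains $\int_t^Tp^\top d\mathcal R$ of elementary strategies. Let $\xi_t$ be the element of smallest norm in $1+\mathcal S_t$, that is, the projection of $1$ on $\mathcal S_t^\perp$. We use the following results of [ČK07, Sections 2.1 and 3, in particular Lemmas 3.1–3.2 and Theorem 3.25], specialized to continuous prices.

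> **(CK)** Suppose that $\mathcal R$ has an equivalent local martingale measure with density in $L^2$. Then $\mathcal S_0$ is the set of terminal gains of admissible strategies. The *opportunity process* $\Gamma_t=\mathbb E[\xi_t^2|\mathcal F_t]=\mathbb E[\xi_t|\mathcal F_t]$ is a semimartingale with $\Gamma,\Gamma_-\in(0,1]$ and $\Gamma_T=1$. For a local martingale $M^\Gamma$ and a predictable process $a$,
> $$d\Gamma=\Gamma_-\big(a^\top ca\,dt+dM^\Gamma\big),\qquad ca\,dt=\mu\,dt+d\langle\mathcal R,M^\Gamma\rangle .$$
> Moreover, $\mathcal E(-\int a^\top d\mathcal R)$ is an admissible wealth process with terminal value $\xi_0$.

In [ČK07] the closures are taken over simple strategies. Elementary strategies give the same closures, since they are admissible by [ČK07, Corollary 2.5]. An admissible gain $G$ that vanishes on $[0,t]$ has $G_T\in\mathcal S_t$: if $G^n$ approximates $G$, use $\mathbf 1_{\{|G^n_t|\le1\}}(G^n_T-G^n_t)$.

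### 4.3 Optimal strategy for a general correlation structure

Define $\hat{\mathbb P}$ by
$$
\frac{d\hat{\mathbb P}}{d\mathbb P}=\mathcal E\Big(-2\int_0^\cdot\mu^\top c^+v\,\Sigma R^{-1}dW\Big)_T .
$$
Since $\Sigma R^{-1}\Sigma^\top\preceq R^B$, the bracket of this integral has density at most $4\kappa$. By Lemma 2.6, $\hat{\mathbb P}$ is a probability and $\hat{\mathbb E}\int_0^T\kappa\,dt<\infty$. Put
$$
\mathfrak m_\gamma=\Big(\hat{\mathbb E}\,e^{-\gamma\int_0^T\kappa\,dt}\Big)^{1/\gamma}\quad(\gamma\ne0),\qquad\mathfrak m_0=e^{-\hat{\mathbb E}\int_0^T\kappa\,dt}.
$$

**Theorem 4.1.** *In the market of Section 4.1, suppose that either $\varrho^2\le1/2$, or*
$$
\varrho^2>1/2\quad\text{and}\quad\hat{\mathbb E}\exp\Big((2\varrho^2-1)\int_0^T\kappa_t\,dt\Big)<\infty .
$$

*(a) There is an equivalent local martingale measure with density in $L^2$.*

*(b) The opportunity process is $\mathbb G$-adapted and, for some $\mathbb G$-predictable $(\Lambda,U)$, solves the Riccati BSDEJ*
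$$
\begin{cases}
d\Gamma_t=\Gamma_{t-}\Big(a_t^\top c_ta_t\,dt+\Lambda_t^\top dW_t+\displaystyle\int_E\big(e^{U_t(e)}-1\big)\tilde N(dt,de)\Big),\quad\Gamma_T=1,\\[2mm]
a_t=c_t^+\big(\mu_t+v_t\Sigma\Lambda_t\big).
\end{cases} \tag{4.3}
$$
*The number $\Gamma_0$ does not depend on the weak solution or on its filtration, and*
$$
0<\mathfrak m_{1-2\varrho^2}\le\Gamma_0\le\mathfrak m_1<1 . \tag{4.4}
$$

*(c) For every $m$, problem (4.2) has a unique optimal terminal wealth. It is attained by*
$$
p^*_t=-a_t\big(X^{p^*}_t-\xi^*\big),\qquad\xi^*=\frac{m-\Gamma_0x_0}{1-\Gamma_0},
$$
*and the efficient frontier is*
$$
\mathcal V(m)=\frac{\Gamma_0}{1-\Gamma_0}(m-x_0)^2 .
$$

*Sketch of proof.* By Theorem 3.4(c), the Brownian part of a conditional expectation of a functional of $V$ is an integral against $W$ alone. Trading can therefore hedge at most a fraction $\varrho^2$ of its quadratic variation. This gives a positive lower bound for the opportunity process, from which we construct the martingale measure. The full proof is in Section 6.3.

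**Remark.**

1. The condition $\varrho^2\le1/2$ is the matrix form of the condition $1-2\rho_i^2\ge0$ in [AMP21, DG26]. Under it, $T$ and $\theta$ are arbitrary and the jumps need only two moments. Above this threshold, the Riccati equation can explode already in the one-asset Heston model [ČK08].
2. If $\Sigma=0$, the bounds in (4.4) coincide and $\Gamma_0=\mathbb E\exp(-\int_0^T\kappa\,dt)$.

## 5 A $2D$ rough Heston model near perfect correlation

Without interaction, the unique law has a simple description.

**Proposition 5.1.** *Under the assumptions of Theorem 3.4(b), suppose that there are no jumps and that $b_i(t,y)$ depends on $y$ only through $y_i$. Let $\Phi_i(w,\cdot)$ be the conditional law of the solution of the $i$-th scalar equation, given that its Brownian motion equals $w$. Then the conditional law of $X$ given $W$ is $\bigotimes_i\Phi_i(W^i,\cdot)$.*

**Proof.** We use the construction of Yamada and Watanabe. Take an $R$-Brownian motion $W$ and sample $X$ from $\bigotimes_i\Phi_i(W^i,\cdot)$. If an event $A$ depends only on the path up to time $t$, then $\Phi_i(W^i,A)$ is a.s. a function of $W^i|_{[0,t]}$. Hence $W$ is a Brownian motion in the filtration of $(X,W)$. Each pair $(X^i,W^i)$ has the law of a scalar solution, so $(X,W)$ solves the system. Theorem 3.4(b) concludes. $\square$

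Now let $\alpha\in(1/2,1)$ and $x,\mu_0,\lambda,\varsigma>0$. Consider
$$
V^i_t=x+\int_0^t\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)}\Big((\mu_0-\lambda V^i_s)\,ds+\varsigma\sqrt{V^i_s}\,dW^i_s\Big),\qquad i=1,2, \tag{5.1}
$$
with $d\langle W^1,W^2\rangle=\rho\,dt$. Let $A^i=\int_0^TV^i_t\,dt$. By [Hub26, Neu26], the scalar equation has two distinct nonnegative solutions driven by one Brownian motion. So pathwise uniqueness fails on $[0,T]$, at least for all large $T$.

**Corollary 5.2.** *Suppose that pathwise uniqueness fails on $[0,T]$ for the scalar equation in (5.1).*

*(a) The system (5.1) is unique in law for $|\rho|<1$, but not for $\rho=1$.*

*(b) We have*
$$
\sup_{|\rho|<1}\operatorname{Corr}(A^1,A^2)=\lim_{\rho\uparrow1}\operatorname{Corr}(A^1,A^2)=\frac{\operatorname{Var}\big(\mathbb E[A^1|W^1]\big)}{\operatorname{Var}(A^1)}<1 .
$$

**Proof.** (a) The first claim is Theorem 3.4. If $V\ne V'$ are driven by the same Brownian motion, then $(V,V)$ and $(V,V')$ solve (5.1) with $\rho=1$ and have different laws.

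(b) Write $\mathbb E[A^1|W^1]=\bar A(W^1)$, with Wiener chaos components $\bar A_n$. Proposition 5.1 and Mehler's formula give
$$
\operatorname{Cov}(A^1,A^2)=\operatorname{Cov}\big(\bar A(W^1),\bar A(W^2)\big)=\sum_{n\ge1}\rho^n\,\mathbb E[\bar A_n^2].
$$
This proves the two equalities.

By variation of constants, with $E_\alpha$ the Mittag-Leffler function,
$$
A^1=\mathbb EA^1+\int_0^Tk(T-s)\,\varsigma\sqrt{V^1_s}\,dW^1_s,\qquad k(t)=\frac{1-E_\alpha(-\lambda t^\alpha)}{\lambda}>0\ \text{ for }t>0 .
$$
If the ratio were one, $A^1$ would be a function of $W^1$. Itô's representation theorem and the uniqueness of the integrand would then make $V^1$ a function of $W^1$. Since the joint law is unique, every scalar solution would be this same function of its driver. This contradicts the failure of pathwise uniqueness. $\square$

## 6 Additional technical proofs

### 6.1 Proof of Lemma 3.3

Let $Z^n$ be the driver of $X^n$ with the term $\varepsilon^n$ omitted.

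*Step 1 (Bounds and tightness).* Stop when $\int_0^t|X^n|^2ds$ reaches a given level. Apply (2.5) with $p$ large, using the linear growth of the coefficients and (2.2). Letting the level tend to infinity gives $\sup_n\mathbb E\|X^n\|_2^2<\infty$. Consequently,
$$
\sup_n\mathbb E\sup_{t\le T}|Z^n_t|^2<\infty,\qquad\mathbb E\|X^n-x-K^n*dZ^n\|_2^2\le Cc_n^2 . \tag{6.1}
$$

Let $\phi$ be a diagonal kernel with entries in $C_c^\infty(0,T)$. The processes $\phi*dZ^n=\phi'*Z^n$ are bounded in probability in $C^1$, and hence tight in $L^2$. By (2.5) and (6.1),
$$
\limsup_n\mathbb E\|X^n-x-\phi*dZ^n\|_2^2\le C\|K-\phi\|_2^2 .
$$
The right side can be made arbitrarily small, so $(X^n)$ is tight in $L^2$. The other two coordinates are clearly tight.

*Step 2 (The limiting noises).* By Skorokhod's theorem we may assume, along a subsequence, that $(X^n,W^n,\mathcal N^n)\to(X,W,\mathcal N)$ a.s. in $\mathbb X$. Each triple is given its natural filtration. The bounds (6.1) are preserved, and $X\ge0$.

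For each $t$, the increments of $(W^n,\mathcal N^n)$ after $t$ are independent of the triple up to $t$. This passes to the limit, since $\mathcal N$ a.s. has no atom at time $t$. Thus, in the natural filtration of the limit, $W$ is an $R$-Brownian motion and $\mathcal N$ is Poisson.

*Step 3 (The limiting equation).* Almost surely in $L^2$,
$$
H^n:=\sigma_i(\cdot,X^{n,i})\to H:=\sigma_i(\cdot,X^i),\qquad y^n:=\Pi_{\delta_n}X^n\to y:=\Pi_\delta X .
$$
Fix $t$ and a mesh $\delta'>0$. The finite sums $\int_0^t\Pi_{\delta'}H^n\,dW^{n,i}$ converge a.s. to $\int_0^t\Pi_{\delta'}H\,dW^i$. Likewise $J[\Pi_{\delta'}y^n]_t\to J[\Pi_{\delta'}y]_t$ a.s. Indeed, by the compensation formula, $\mathcal N$ has no atom on the boundary of the thinning region.

A convergent sequence is relatively compact, so almost surely
$$
\sup_n\big(\|\Pi_{\delta'}H^n-H^n\|_2+\|\Pi_{\delta'}y^n-y^n\|_1\big)\longrightarrow0\qquad(\delta'\to0).
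$$
By Lenglart's inequality, the error made by inserting $\Pi_{\delta'}$ tends to zero in probability, uniformly in $n$. The same holds for the limit.

Hence $Z^n_t\to Z_t$ in probability, where $Z$ is the driver in $(E_\delta)$. By (6.1), the convergence also holds in $L^1(dt\otimes\mathbb P)$. Passing to the limit in the integrated form (2.1) proves the lemma. $\square$

### 6.2 Proof of Proposition 2.4

We combine the affine argument of [ALP19] with Cherny's device for joint uniqueness [Che02]. Drop the index $i$ and take $[a,a']=[0,T]$ to simplify notation.

Put $M=\int\varsigma\sqrt Y\,dW$. Let $r\in L^2$ solve $r+LK*r=LK$. Variation of constants turns (2.4) into
$$
Y=\tilde h+\tilde K*dM,\qquad\tilde h=h-r*h,\quad\tilde K=K-r*K. \tag{6.2}
$$
Adjoin an independent Brownian motion $W^\circ$, and set
$$
W'=\int\mathbf 1_{\{\varsigma^2Y=0\}}\,dW+\int\mathbf 1_{\{\varsigma^2Y>0\}}\,dW^\circ .
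$$
This is a Brownian motion with $\langle M,W'\rangle=0$.

Let $\phi_1,\phi_2$ be deterministic step functions with $\|\phi_1\|_\infty\le\epsilon$. If $\epsilon$ is small in terms of $\|\tilde K\|_1\|\varsigma\|_\infty^2$, the Riccati–Volterra equation
$$
\psi(s)=\phi_1(s)+\frac12\int_s^T\tilde K(t-s)\,\varsigma(t)^2\psi(t)^2\,dt
$$
has a solution, by contraction in the ball of radius $2\epsilon$ of bounded Borel functions. By (6.2) and the stochastic Fubini theorem,
$$
\frac12\int_0^T\varsigma^2\psi^2Y\,dt=\frac12\int_0^T\varsigma^2\psi^2\tilde h\,dt+\int_0^T(\psi-\phi_1)\,dM .
$$
Lemma 2.6 shows that $\mathcal E(\int\psi\,dM+\int\phi_2\,dW')$ is a martingale. Therefore
$$
\mathbb E\exp\Big(\int_0^T\phi_1\,dM+\int_0^T\phi_2\,dW'\Big)=\exp\Big(\frac12\int_0^T\big(\varsigma^2\psi^2\tilde h+\phi_2^2\big)\,dt\Big).
$$

The finite-dimensional moment generating functions of $(M,W')$ are thus prescribed near zero. This determines the law of $(M,W')$. By (6.2) and (2.1), $Y$ is a non-anticipating function of $M$. Finally,
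$$
W=\int\mathbf 1_{\{\varsigma^2Y>0\}}\big(\varsigma\sqrt Y\big)^{-1}dM+\int\mathbf 1_{\{\varsigma^2Y=0\}}\,dW' ,
$$
so the law of $(Y,W)$ is determined. $\square$

### 6.3 Proof of Theorem 4.1

*Step 1 (A lower bound).* Let $\gamma=1-2\varrho^2\le1$ and define
$$
\underline Y_t=\frac1\gamma\log\hat{\mathbb E}\Big[e^{-\gamma\int_t^T\kappa\,ds}\,\Big|\,\mathcal G_t\Big],
$$
read as $-\hat{\mathbb E}[\int_t^T\kappa\,ds\,|\,\mathcal G_t]$ when $\gamma=0$. Under our hypothesis, $\underline\Gamma=e^{\underline Y}$ satisfies $\underline\Gamma\le1$, $\underline\Gamma_T=1$ and $\inf_t\underline\Gamma_t>0$ a.s. Also $\underline\Gamma_0=\mathfrak m_\gamma$.

Under $\hat{\mathbb P}$, the process $\hat W=W+2\int\Sigma^\top vc^+\mu\,dt$ is an $R$-Brownian motion, and $N$ keeps its compensator. The representation property of Theorem 3.4(c) is preserved by an equivalent change of measure [JS03, Theorem III.5.24].

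Write $\varphi_\gamma(u)=(e^{\gamma u}-1)/\gamma$ and $\varphi_0(u)=u$. Representation under $\hat{\mathbb P}$ and Itô's formula give predictable $\underline\Lambda,\underline U$ with
$$
d\underline Y=\Big(\kappa-\frac\gamma2\underline\Lambda^\top R\,\underline\Lambda-\int_E\varphi_\gamma(\underline U)\,\pi(V,de)\Big)dt+\underline\Lambda^\top d\hat W+\int_E\underline U\,N(dt,de).
$$
Put $q=v\Sigma\underline\Lambda$, so that $d\langle\mathcal R,\underline Y\rangle=q\,dt$. Under $\mathbb P$ and in $\mathbb F$, the drift of $\underline\Gamma$ is $\underline\Gamma_-\,g\,dt$, where
$$
g=\kappa+2\mu^\top c^+q+\varrho^2\,\underline\Lambda^\top R\,\underline\Lambda+\int_E(\varphi_1-\varphi_\gamma)(\underline U)\,\pi(V,de).
$$
The last integral is finite because $e^{\underline U}\le1/\underline\Gamma_-$. It is nonnegative because $\varphi_\gamma(u)$ is nondecreasing in $\gamma$. By (4.1) and the definition of $\varrho$, we have $q^\top c^+q\le\varrho^2\underline\Lambda^\top R\,\underline\Lambda$. Hence
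$$
g\ge(\mu+q)^\top c^+(\mu+q).
$$

For an elementary strategy $p$ with wealth $X$, the drift of $\underline\Gamma X^2$ is therefore
$$
\underline\Gamma_-\big(gX^2+2X\,p^\top(\mu+q)+p^\top cp\big)\,dt\ge0 .
$$
Being bounded, $\underline\Gamma X^2$ is a submartingale. Taking $L^2$-limits, we obtain
$$
\mathbb E[\xi^2|\mathcal F_t]\ge\underline\Gamma_t\qquad\text{for all }\xi\in1+\mathcal S_t . \tag{6.3}
$$

*Step 2 (The martingale measure).* Let $\tau_n=\inf\{t:\int_0^t\kappa\,ds\ge n\}\wedge T$. The stopped market $\mathcal R^{\tau_n}$ has an equivalent local martingale measure with the square-integrable density $\mathcal E(-\int\mu^\top c^+v\,dB)_{\tau_n}$. So (CK) applies to it. Denote the resulting objects by $\Gamma^n$, $a^n$ and $\xi^n_0$, with $a^n=0$ after $\tau_n$.

The gain spaces of the stopped markets increase, and their union is dense in $\mathcal S_0$. Thus $\xi^n_0\to\xi_0$ in $L^2$. By (6.3), $\Gamma^n\ge\underline\Gamma$, and so
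$$
\mathbb E\Big[\inf_t\underline\Gamma_t\int_0^T(a^n)^\top c\,a^n\,dt\Big]\le\mathbb E\int_0^T\Gamma^n_-\,(a^n)^\top c\,a^n\,dt=1-\Gamma^n_0\le1 .
$$
The variables $\int_0^T(a^n)^\top c\,a^n\,dt$ are therefore bounded in probability. Since $|a^\top\mu|^2\le\kappa\,a^\top ca$, the same is true of
$$
\log\xi^n_0=-\int_0^T(a^n)^\top v\,dB-\int_0^T\Big((a^n)^\top\mu+\frac12(a^n)^\top c\,a^n\Big)dt .
$$
It follows that $\xi_0>0$ a.s. As $\xi_0\perp\mathcal S_0$, the variable $\xi_0/\mathbb E\xi_0$ is the density of an equivalent local martingale measure. This proves (a), and (CK) now applies to the full market.

*Step 3 (Independence of the filtration).* Write $B=\Sigma R^{-1}W+QB^\perp$, where $Q$ is a constant matrix and $B^\perp$ is a standard $\mathbb F$-Brownian motion orthogonal to $W$, possibly of dimension zero. Fix $t$. Let $\mathbb K$ be the filtration generated by $\mathbb G$ and $B^\perp-B^\perp_{\cdot\wedge t}$.

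Let $F$ be bounded and $\mathcal G_T$-measurable, and let $F'$ be a bounded functional of $B^\perp-B^\perp_{\cdot\wedge t}$. By Theorem 3.4(c), the $\mathbb G$-martingale closed by $F$ is an integral against $W$ and $\tilde N$. The martingale closed by $F'$ is an integral against $B^\perp$. These are orthogonal bounded $\mathbb F$-martingales, so their product is an $\mathbb F$-martingale. A monotone class argument gives three consequences:

- every $\mathbb K$-martingale is an $\mathbb F$-martingale;
- $\mathbb E[\xi|\mathcal F_t]$ is $\mathcal G_t$-measurable for every $\xi\in L^2(\mathcal K_T)$;
- taking $t=0$, $B^\perp$ is independent of $\mathcal G_T$.

The process $\mathcal R-\mathcal R_{\cdot\wedge t}$ is $\mathbb K$-adapted. Define $\xi'_t$ as $\xi_t$, but using only $\mathbb K$-predictable strategies, and let $D_s=\mathbb E[\xi'_t|\mathcal K_s]$. The variable $\xi'_t$ is orthogonal to the gains of these strategies, so $D(\mathcal R-\mathcal R_{\cdot\wedge t})$ is a $\mathbb K$-local martingale.

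Both $D$ and this product are then $\mathbb F$-local martingales. Integration by parts shows that $\xi'_t\perp\mathcal S_t$. Since $\xi'_t\in1+\mathcal S_t$, we get $\xi'_t=\xi_t$. Hence $\Gamma_t=\mathbb E[\xi'_t|\mathcal F_t]$ is $\mathcal G_t$-measurable.

For $t=0$, this also shows that $\Gamma_0$ depends only on the law of $(V,W,N,B^\perp)$. That law is unique, by Theorem 3.4(b) and the independence of $B^\perp$.

*Step 4 (The BSDEJ and the bounds).* The process $\Gamma$ is a bounded $\mathbb G$-submartingale. Its martingale part has the form (2.7), and so is also its martingale part in $\mathbb F$. Since $\Gamma,\Gamma_->0$, (CK) becomes (4.3).

The lower bound in (4.4) is (6.3) at $t=0$. With $q=v\Sigma\Lambda$, the drift of $\Gamma$ under $\hat{\mathbb P}$ is $\Gamma_-(\kappa+q^\top c^+q)\,dt$. Thus $\Gamma_te^{-\int_0^t\kappa\,ds}$ is a bounded $\hat{\mathbb P}$-submartingale, and $\Gamma_0\le\mathfrak m_1<1$. This proves (b).

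*Step 5 (The efficient frontier).* The projection of $1$ on $\mathcal S_0$ is $1-\xi_0$, and $\mathbb E[(1-\xi_0)^2]=1-\Gamma_0$. For $G\in\mathcal S_0$, the constraint $\mathbb EG=m-x_0$ reads $\mathbb E[G(1-\xi_0)]=m-x_0$. Under this constraint, the unique minimizer of $\mathbb EG^2$ is
$$
G^*=\frac{m-x_0}{1-\Gamma_0}\,(1-\xi_0).
$$
Its variance is $\Gamma_0(m-x_0)^2/(1-\Gamma_0)$. By (CK), it is attained by the admissible wealth $\xi^*+(x_0-\xi^*)\,\mathcal E(-\int a^\top d\mathcal R)$, whose strategy is $p^*$. This proves (c). $\square$

**Remark and conclusion.** Two cases are not covered by Theorem 3.4. One is a correlation matrix that depends on the state. The other is a singular matrix with $|R_{ij}|<1$ for all $i\ne j$, as in a factor model without idiosyncratic noise. In the latter case the contraction constant in Proposition 3.1 reaches one, and Corollary 5.2 gives no counterexample. We also do not obtain a closed form for $\Lambda$ in (4.3) outside the affine case.

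## Appendix A. Supplementary proofs

### A.1 Linear stochastic Volterra equations: proof of Lemma 2.5

(a) By Bernstein's theorem, $K(t)=\int_{[0,\infty)}e^{-zt}\,m(dz)$. Restrict $m$ to $[0,n]$ and round $z$ upward to the grid $2^{-n}\mathbb N$. This produces finite sums of exponentials with positive weights that increase to $K$, and so converge to $K$ in $L^2$. The solution of (2.6) depends continuously on the kernel, so we may assume that $K$ is such a sum.

Then $Y$ has a càdlàg semimartingale version. The resolvent of the first kind of $K$ is $K(0)^{-1}\delta_0+\ell(t)\,dt$, with $\ell$ completely monotone [GLS90, Theorem 5.5.4]. The Laplace transform of $\ell$ is rational, so $\ell$ is smooth on $[0,T]$. Convolving (2.6) with this resolvent and differentiating gives $Y_0=y_0$ and
$$
\frac{dY_t}{K(0)}=dI_t+\zeta_tY_t\,dW_t+\Big(\ell(t)y_0-\big(L+\ell(0)\big)Y_t+\int_0^t|\ell'(t-s)|\,Y_s\,ds\Big)dt .
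$$

Apply Itô's formula to $y\mapsto(y^-)^2$, which is nonincreasing and has a Lipschitz derivative. The terms coming from $dI$ and from $\ell(t)y_0$ are nonpositive. The memory term is at most $C\,Y_t^-\int_0^tY_s^-\,ds$, and the second-order term is at most $C(Y_t^-)^2$. After localization,
$$
\mathbb E(Y_t^-)^2\le C\int_0^t\mathbb E(Y_s^-)^2\,ds .
$$
Gronwall's lemma gives $Y^-=0$.

(b) Let $I=I^1-I^2$ be the Jordan decomposition. Let $Y^1,Y^2$ solve the equation with inputs $I^1,I^2$ and the same $\zeta$. By linearity and (a),
$$
|Y|=|Y^1-Y^2|\le\bar Y:=Y^1+Y^2 .
$$
Since $\bar Y\in\mathbb H^2$, the integral $\int\zeta\bar Y\,dW$ is a martingale. Taking expectations in (2.1),
$$
\mathbb E\int_0^t\bar Y_s\,ds=\int_0^tK(t-s)\Big(\mathbb E|I|_s-L\,\mathbb E\int_0^s\bar Y_r\,dr\Big)ds\le\int_0^tK(t-s)\,\mathbb E|I|_s\,ds .\qquad\square
$$

### A.2 Changes of measure: proof of Lemma 2.6

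The localization follows [ALP19, Lemma 7.3]. Let
$$
A_t=\sum_i\int_0^tY^i_s\,ds,\qquad\hat M=M-\langle M,\Theta\rangle .
$$
The Kunita–Watanabe inequality gives $|Z_t|\le C(1+A_t)+|\hat M_t|$. Insert this in (2.1), and use the Cauchy–Schwarz inequality and Gronwall's lemma. We obtain the pathwise bound
$$
A_t\le C\Big(1+\sup_{s\le t}|\hat M_s|\Big).
$$

Let $\tau_n=\inf\{t:A_t\ge n\}\wedge T$. By Novikov's criterion, $\mathbb Q_n=\mathcal E(\Theta)_{\tau_n}\cdot\mathbb P$ is a probability. Under $\mathbb Q_n$, the process $\hat M^{\tau_n}$ is a local martingale. Its predictable bracket is still $\langle M\rangle^{\tau_n}$, because $\Theta$ is continuous.

By Doob's inequality, $\alpha_n=\mathbb E^{\mathbb Q_n}A_{\tau_n}\le n$ satisfies $\alpha_n\le C(1+\sqrt{1+\alpha_n})$. Hence $\sup_n\alpha_n<\infty$, and
$$
\mathbb E\,\mathcal E(\Theta)_T\ge\mathbb Q_n(\tau_n=T)\ge1-\frac{\alpha_n}{n}\longrightarrow1 .
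$$
So $\mathcal E(\Theta)$ is a martingale. Monotone convergence gives $\mathbb E[\mathcal E(\Theta)_TA_T]=\lim_n\alpha_n<\infty$. $\square$
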